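\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ff}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Tr}{\mathrm{Tr}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Schwinger-Dyson Equations]{Schwinger-Dyson Equations:\\
Two Orders from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Schwinger-Dyson equation, Chebyshev polynomials, free
probability, random matrices}
\subjclass[2020]{60B20, 46L54}

\begin{document}

\begin{abstract}
Mingo and Speicher found an explicit solution of the first and second
order Schwinger-Dyson equations in one variable, for a polynomial
potential whose derivative has Chebyshev coefficients $\alpha_0=0$ and
$\alpha_1=1$. We give a short proof of their theorem, in which both
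equations are read off from a single polynomial identity.
\end{abstract}

\maketitle

\section{Introduction}

This note returns to a theorem of Mingo and Speicher
\cite[Theorem~3.1]{MS}. For a suitably normalized polynomial potential
in one variable, it solves the Schwinger-Dyson equations of first and
second order in terms of Chebyshev polynomials, and the second order
part of the solution is the same for all such potentials. Our
contribution is a simpler proof. We get one identity between
polynomials from the three-term recurrence, and the two equations
follow on applying two linear functionals to it. The argument needs no
product formulas, case distinctions, generating functions or
integrals. As in \cite{MS}, the statement is algebraic; it says nothing
about uniqueness of the solution or about convergence of random
matrices. The last section compares the argument with the known ones.

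\section{Notation and Prerequisites}

\subsection{Derivatives}
Let $\CC\la x\ra$ be the algebra of complex polynomials in $x$. We
write $D$ for the ordinary derivative and
$\partial:\CC\la x\ra\to\CC\la x\ra\otimes\CC\la x\ra$ for the
non-commutative derivative, which is the linear map with
\[
\partial x^n=\sum_{j=0}^{n-1}x^{n-1-j}\otimes x^j\qquad(n\geq0).
\]

\subsection{Chebyshev polynomials}
The Chebyshev polynomials $C_k$ and $S_k$ for the interval $[-2,2]$ are
given by
\[
C_k(2\cos t)=2\cos kt,\qquad
S_{k-1}(2\cos t)=\frac{\sin kt}{\sin t}\qquad(k\geq0).
\]
In particular $C_0=2$, $S_{-1}=0$ and $S_0=1$. Both $(C_k)_{k\geq0}$
and $(S_k)_{k\geq0}$ are bases of $\CC\la x\ra$. For $k\geq1$ we have
\begin{gather}
xC_k=C_{k+1}+C_{k-1},\qquad xS_{k-1}=S_k+S_{k-2},\label{rec}\\
C_k=S_k-S_{k-2},\qquad DC_k=kS_{k-1}.\label{link}
\end{gather}
The first three formulas are the addition theorems for cosine and sine,
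and the fourth comes from differentiating the definition of $C_k$ in
$t$.

\subsection{Probability spaces of second order}
Since $\CC\la x\ra$ is commutative, the traciality conditions in the
definition from \cite{MSS} are automatic. Thus
$(\CC\la x\ra,\ff_1,\ff_2)$ is a \emph{non-commutative probability
space of second order} if $\ff_1$ is a linear functional with
$\ff_1(1)=1$ and $\ff_2$ is a symmetric bilinear functional with
$\ff_2(1,\cdot)=0$.

\section{Schwinger-Dyson equations for one-matrix models}

The equations come from integration by parts for Hermitian $N\times N$
matrices $A$ with density proportional to $\exp(-N\Tr V(A))$. In that
picture $\ff_1(p)$ stands for the limiting mean of $N^{-1}\Tr\,p(A)$,
and $\ff_2(p,q)$ for the limiting covariance of $\Tr\,p(A)$ and
$\Tr\,q(A)$. Only the following algebraic formulation, taken from
\cite{MS}, will matter here.

\begin{definition}
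Fix $V\in\CC\la x\ra$ and let $\xi:=DV$. A non-commutative probability
space of second order $(\CC\la x\ra,\ff_1,\ff_2)$ satisfies the
\emph{Schwinger-Dyson equations of first and second order} for the
potential $V$ if, for all $p,q\in\CC\la x\ra$,
\begin{align}
\ff_1(\xi p)&=\ff_1\otimes\ff_1(\partial p),\label{SD1}\\
\ff_2(\xi p,q)&=
\ff_2\bigl([\ff_1\otimes\id+\id\otimes\ff_1](\partial p),q\bigr)
+\ff_1(p\,Dq).\label{SD2}
\end{align}
\end{definition}

\begin{theorem}[Mingo and Speicher]\label{main}
Let $V\in\CC\la x\ra$ be such that
\[
\xi=DV=\sum_{n\geq0}\alpha_nC_n
\qquad\text{with $\alpha_0=0$ and $\alpha_1=1$.}
\]
Then the linear functional $\ff_1$ and the bilinear functional $\ff_2$
determined by
\[
\ff_1(S_n):=\alpha_{n+1},\qquad
\ff_2(C_n,C_m):=n\delta_{nm}\qquad(n,m\geq0)
\]
satisfy \eqref{SD1} and \eqref{SD2} for all $p,q\in\CC\la x\ra$.
\end{theorem}

These functionals form a probability space of second order, because
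$\ff_1(1)=\alpha_1=1$, the form $\ff_2$ is symmetric, and
$\ff_2(C_0,\cdot)=0$.

The absence of $V$ from the formula for $\ff_2$ reflects the
universality of fluctuations in one-cut matrix models. This was found
by physicists, see Politzer \cite{P} and Ambj\o rn, Jurkiewicz and
Makeenko \cite{AJM}, and was proved by Johansson \cite{J}.

Two classical ideas lie behind the proof below. The map $H$ is an
algebraic version of the finite Hilbert transform \cite{T}, and the
cancellation in \eqref{comm} is the one that gives the
Christoffel-Darboux formula \cite[Section~3.2]{Sz}. No result about
either is used.

\begin{proof}
Define a linear map $H:\CC\la x\ra\to\CC\la x\ra$ by
\[
Hp:=\sum_{k\geq1}\ff_1(pS_{k-1})\,C_k.
\]
The sum is finite, since $\ff_1(S_n)=0$ for large $n$ and, by
\eqref{rec}, $pS_{k-1}$ is a linear combination of $S_n$ with
$n\geq k-1-\deg p$. As $\alpha_0=0$, we have $H1=\xi$.

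Put $b_k:=\ff_1(pS_{k-1})$, so that $b_0=0$ and $b_1=\ff_1(p)$. The
recurrences \eqref{rec} give a telescoping sum,
\begin{equation}\label{comm}
\begin{split}
x\,Hp-H(xp)
&=\sum_{k\geq1}\bigl(b_k(C_{k+1}+C_{k-1})-(b_{k+1}+b_{k-1})C_k\bigr)\\
&=b_1C_0-b_0C_1=2\ff_1(p).
\end{split}
\end{equation}
Using this $n$ times, we get
$x^nH1-H(x^n)=2\sum_{j=0}^{n-1}x^{n-1-j}\ff_1(x^j)$. By linearity, this
says that for every $p$
\begin{equation}\label{key}
\boxed{\;\xi p=[\ff_1\otimes\id+\id\otimes\ff_1](\partial p)+Hp.\;}
\end{equation}

For the second order, apply $\ff_2(\cdot,q)$ to \eqref{key}. The result
is \eqref{SD2}, because $\ff_2(Hp,q)=\ff_1(p\,Dq)$. Indeed, for $q=C_m$
with $m\geq0$ both sides equal $m\,\ff_1(pS_{m-1})$.

For the first order, apply $\ff_1$ to \eqref{key}. By \eqref{link},
$S_{-1}=0$ and $\alpha_0=0$, we have
\[
\sum_{k\geq1}\ff_1(C_k)S_{k-1}
=\sum_{k\geq1}(\alpha_{k+1}-\alpha_{k-1})S_{k-1}
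=\sum_{n\geq1}\alpha_n(S_{n-2}-S_n)=-\xi.
\]
Multiplying by $p$ and taking $\ff_1$ shows that
$\ff_1(Hp)=-\ff_1(\xi p)$. Hence \eqref{key} gives
$\ff_1(\xi p)=2\,\ff_1\otimes\ff_1(\partial p)-\ff_1(\xi p)$, which is
\eqref{SD1}.
\end{proof}

\section{Relation to other approaches}

Nothing in this section is needed for the proof. We record what the
other routes to Theorem~\ref{main} involve, and which of our
ingredients already occur in them.

The proof in \cite{MS} evaluates both sides of each equation on
Chebyshev polynomials. It uses the expansions of $\partial S_m$,
$\partial C_m$, $C_nC_m$ and $C_nS_m$, the last of which has three
cases, and it treats the two orders by separate calculations. Above,
the only product that is expanded is the product with $x$. The
derivative $\partial$ appears directly from its definition, and none of
the terms in \eqref{SD1} and \eqref{SD2} has to be evaluated in terms
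of the $\alpha_n$.

The standard route in the literature on loop equations passes to the
Cauchy transforms $W_1(x)$ and $W_2(x,y)$ of $\ff_1$ and $\ff_2$, and
then to the Zhukovsky variables $x=z+z^{-1}$ and $y=w+w^{-1}$; see
\cite[Chapter~3]{E1}, \cite{EKR}, and \cite{E2} for a recent account in
a more general setting. To obtain Theorem~\ref{main} in this way, one
computes the two transforms as rational functions of $z$ and $w$, and
translates \eqref{SD1} and \eqref{SD2} into the assertions that
\[
\xi W_1-W_1^2\qquad\text{and}\qquad
\bigl(\xi(x)-2W_1(x)\bigr)W_2(x,y)
-\frac{d}{dy}\,\frac{W_1(x)-W_1(y)}{x-y}
\]
are polynomials in $x$. After these preparations the first assertion
follows at once from the symmetry $z\mapsto z^{-1}$, while the second
needs a further calculation in two variables. Our proof needs neither
the transforms nor the translation, and the second order costs one line
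after \eqref{key}.

The closest in spirit is the approach through potential theory. If
$\ff_1$ is integration against an equilibrium measure $\mu$ with
support $[-2,2]$, then on the interior of this interval $Hp(x)$ is the
principal value of $2\int p(y)(x-y)^{-1}\,d\mu(y)$. In this setting
\eqref{key} is a known consequence of the Euler-Lagrange equation for
$\mu$, and $\ff_1(Hp)=-\ff_1(\xi p)$ expresses the antisymmetry of the
Hilbert transform. The operator
$p\mapsto\xi p-2(\id\otimes\ff_1)(\partial p)$ is central to the proofs
of Gaussian fluctuations by Johansson \cite{J} and by Lambert, Ledoux
and Webb \cite{LLW}. The kernel $\sum_{k\geq1}C_k(x)S_{k-1}(y)$ that
defines $H$ is, up to a constant factor, the formal derivative in $y$
of Haagerup's Chebyshev expansion of $\log|x-y|$. Garoufalidis and
Popescu \cite[Lemma~3.1]{GP} and Ledoux and Popescu \cite[Lemma~1]{LP}
use that expansion to compute equilibrium measures. The simplification
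here comes from defining $H$ by a finite sum. The single relation
\eqref{comm} then takes the place of the measure, the singular
integrals and their inversion, and it holds for complex coefficients
$\alpha_n$ with no positivity assumption.

\end{document}
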